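# LeafSpan: Nearly Minimax Model-Native Conformal Prediction for $\ell_1$-Penalized Tree Ensembles with a Generic Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree ensemble trained with squared loss chooses its leaves to fit the mean, but a prediction interval also needs the spread. We ask whether the same leaves can supply it. Our starting point is an exact identity for the lasso over any finite dictionary. As the response moves in a direction $q$, the squared distance from $q$ to the span of the selected features integrates to twice the penalty times the dictionary norm of $q$.

We apply this identity to the exact minimizer of the $\ell_1$-penalized squared loss over ensembles of fixed-depth trees. Our method, LeafSpan, refits the leaf values on the training residuals and then calibrates. It grows no new tree and has exact coverage on every active leaf. Suppose that the dimension is fixed, the noise is regular with exponential tails, and both the mean $f_0$ and the oracle half-width $q$ have bounded variation. On average over the shifted means $f_0+\theta q$, $\theta\in[0,1]$, the mean squared conditional coverage error is at most $n^{-2/3}$ up to logarithms. No interval method has a better exponent. With a smaller penalty, the bound is $n^{-1/3}$ up to logarithms without any averaging, even when the spread depends on features that the mean ignores. For covariate densities bounded above and below and almost every $\theta$, a variant with a weaker bound applies to any sufficiently small and accurate tree ensemble, including those fitted by greedy boosting.

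## 1 Introduction

Boosted trees are a standard tool for tabular regression (Friedman, 2001), and conformal prediction turns their output into intervals with finite-sample marginal coverage (Lei et al., 2018). Coverage at a given input is harder. It cannot be guaranteed nontrivially without assumptions (Lei and Wasserman, 2014), and it is usually pursued by training a second model for a conditional scale or quantile (Lei et al., 2018; Romano et al., 2019).

Santos et al. (2026) proposed doing without the second model. Their *model-native* method, LoBoost, calibrates within cells obtained by intersecting leaves of the fitted ensemble. They prove conditional coverage assuming that these cells become homogeneous. They also give an experiment in which one feature drives the mean, another drives the noise, and the method barely adapts. This leaves a basic question: **can leaves chosen only for the mean give intervals as accurate as any purpose-built model could?**

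For $\ell_1$-penalized ensembles, we show that the answer is yes for most means, in the sense of minimax rates. Two observations lead there. First, one should use the linear span of the leaves, because a partition into boxes suffers from the curse of dimensionality. Second, the residual of an $\ell_1$-penalized fit is confined to a thin polytope. If the response moves in a direction that the selected leaves cannot express, the residual has to absorb the movement, and it soon runs out of room. The selected leaves therefore express that direction most of the time.

**Contributions.**

- **An identity for selected features.** Theorem 1 computes exactly the total approximation error of the lasso's selected features along a line of responses. It holds for every finite dictionary and involves no randomness.
- **Nearly minimax conditional coverage without new trees.** For the exact penalized minimizer, under bounded variation and regular noise in fixed dimension, Theorem 2 gives the rate $n^{-2/3}$ up to logarithms, on average over one scalar shift of the mean. Theorem 3 shows that this exponent is optimal. It also shows that methods based on box cells, including LoBoost, cannot in general approach the oracle interval faster than $n^{-2/p}$ in dimension $p$.
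- **A guarantee for scale-only features.** Under the same assumptions, Theorem 2 gives the rate $n^{-1/3}$ up to logarithms for every mean in the class, using a smaller penalty.
- **A bound for any training algorithm.** For covariate densities bounded above and below and almost every shift, Theorem 4 converts an ensemble's size and accuracy for the mean into a conditional coverage bound.

### 1.1 Relation to Other Work

**Conformal prediction with tree structure.** The closest work is LoBoost. Cabezas et al. (2025) calibrate on an auxiliary tree fitted to residuals. Gibbs et al. (2025) obtain exact coverage over a given linear space of functions, and our calibration step is theirs. Duchi (2025) studies sample-conditional coverage for a given function class. Fan et al. (2026) calibrate on tree embeddings, and their bounds contain the approximation error of the embedding. Our contribution is to bound such an approximation error for features learned on a different target.

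**Penalized ensembles.** Ki and Guntuboyina (2026) study the $\ell_1$-penalized objective that XGBoost optimizes greedily. They establish the nearly minimax rate $n^{-2/3}$ for the mean. For the related highly adaptive lasso, Ertefaie et al. (2023) need the selected basis functions to approximate a second function, and they assume this. We prove statements of that kind for squared loss. We use the derivative of the lasso fit (Zou et al., 2007; Tibshirani and Taylor, 2012) and integration by parts (Stein, 1981). Bellec and Zhang (2023) combine these tools for debiasing.

**Transfer and genericity.** Guarantees for reusing a representation usually require many diverse training tasks (Du et al., 2021). We have one task and perturb it in one direction. This notion of genericity follows Hunt et al. (1992) and resembles smoothed analysis in learning (Kalai et al., 2009). Averaging over a single coupling constant also has an analogue in spectral theory (Simon and Wolff, 1986).

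## 2 Background

We observe independent training and calibration samples, each consisting of $n\ge2$ i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. The training data generate the $\sigma$-field $\mathcal F_{\rm tr}$. We write $L=1+\lceil\log_2n\rceil$ and $\|\cdot\|$ for the $L^2(P_X)$ norm. On $\mathbb R^n$ we use $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$ and distance $\operatorname{dist}_n$. In these empirical quantities, a function stands for its vector of values at the training covariates.

### 2.1 Conditional Coverage

Fix $\alpha\in(0,1)$ and write $Y=f(X)+\varepsilon$, where $f$ is the conditional mean. Let $q(x)$ be the $(1-\alpha)$-quantile of $|\varepsilon|$ given $X=x$. The oracle interval is
$$C^\star(x)=[f(x)-q(x),\,f(x)+q(x)].$$
For a fitted interval $\widehat C$, let $\mathcal F$ contain both samples and any auxiliary randomness. With $(X,Y)$ a fresh test pair, define
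$$
\mathcal E(\widehat C)=\mathbb E\Big[\big(\mathbb P(Y\in\widehat C(X)\mid X,\mathcal F)-(1-\alpha)\big)^2\Big],
$$
$$
\mathcal R(\widehat C)=\mathbb E\Big[\mathbb P\big(Y\in\widehat C(X)\,\triangle\,C^\star(X)\mid X,\mathcal F\big)^2\Big].
$$
The first is the mean squared conditional coverage error, and the second measures disagreement with the oracle. For continuous noise, $\mathcal E\le\mathcal R\le1$.

### 2.2 Penalized Tree Ensembles

Fix a depth $D\ge1$. A *leaf* is an intersection of at most $D$ sets of the form $\{x_j\le t\}$ or $\{x_j>t\}$. Let $\mathcal A$ be the family of leaves, including $\mathbb R^p$. The *variation norm* $\|g\|_{\mathcal A}$ is the infimum of the total variation of signed measures $\nu$ such that
$$g(x)=\int\mathbf 1_A(x)\,\nu(dA).$$
It dominates $\sup_x|g(x)|$. For $D=1$, it is finite for additive functions whose components have bounded variation and are left-continuous. For larger $D$, it is closely related to Hardy–Krause variation (Ki and Guntuboyina, 2026).

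Leaves cut out at most $(2p(n+1))^D$ subsets of the training sample. Using only the training covariates, keep one leaf for each nonempty subset. The fitted ensemble $\widehat g=\sum_A\beta_A\mathbf 1_A$ minimizes
$$
\frac12\Big\|y-\sum_A\beta_A\mathbf 1_A\Big\|_n^2+\lambda\sum_A|\beta_A|,\tag{1}
$$
where $y$ is the vector of training responses. Apart from penalizing the intercept, this is the objective studied by Ki and Guntuboyina.

A leaf is *active* if $\beta_A\ne0$. We choose a minimizer whose active leaves are linearly independent on the sample; any minimizer of smallest support has this property. Let $k$ be the number of active leaves and $V$ the span of their indicators. All minimizers are chosen measurably.

## 3 Our Method: LeafSpan

### 3.1 The Span of the Selected Features

Our first result does not depend on trees. Replace the leaf indicators in (1) by arbitrary vectors $\Phi=\{\phi_1,\dots,\phi_N\}\subset\mathbb R^n$. For $q$ in their span, put
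$$\|q\|_\Phi=\min\Big\{\sum_j|b_j|:\ q=\sum_jb_j\phi_j\Big\}.$$

**Theorem 1 (Span identity).** *Let $\lambda>0$, $y\in\mathbb R^n$ and $q\in\operatorname{span}\Phi$. For each $\theta\in\mathbb R$, let $V_\theta$ be the span of the active vectors of any minimizer for the response $y+\theta q$. Then*
$$
\int_{-\infty}^{\infty}\operatorname{dist}_n^2(q,V_\theta)\,d\theta=2\lambda\|q\|_\Phi .
$$

The right-hand side does not depend on $y$. It has the order of the classical $\ell_1$ risk bound for a lasso trained on noisy observations of $q$ itself. Thus, on average over any unit interval of $\theta$, features selected for another response approximate $q$ to that same accuracy.

### 3.2 Conformal Prediction on the Span

Let $\rho(z)=\max_{a\in[0,1]}(a-\alpha)z$ be the pinball loss. LeafSpan takes a bound $M$, used only for clipping, and has three steps.

1. **Refit the leaf values.** On the training sample, compute
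$$\widehat v\in\arg\min_{v\in V}\sum_i\rho\big(|Y_i-\widehat g(X_i)|-v(X_i)\big).$$
2. **Define the score.** Let $\bar g$ and $\bar q$ be $\widehat g$ and $\widehat v$ clipped to $[-2M,2M]$. Put $s(x,y)=|y-\bar g(x)|-\bar q(x)$ and $\mathcal W=V+\operatorname{span}\{1\}$.
3. **Calibrate** (Gibbs et al., 2025). Append a candidate $(x,y)$ to the calibration sample as observation $n+1$, and let $S_i=s(X_i,Y_i)$. Let $a(x,y)$ be the solution of least Euclidean norm of
$$
\max_{a\in[0,1]^{n+1}}\sum_ia_iS_i\quad\text{subject to}\quad\sum_i(a_i-\alpha)w(X_i)=0\ \text{ for all }w\in\mathcal W.\tag{2}
$$
With an independent $U\sim\mathrm{Unif}(0,1)$, output $\widehat C(x)=\{y:a_{n+1}(x,y)<U\}$.

The coordinate $a_{n+1}$ is nondecreasing in $S_{n+1}$. Hence $\widehat C(x)$ is an interval centered at $\bar g(x)$, possibly empty or the whole line. The following guarantee is due to Gibbs et al.

**Proposition 1 (Finite-sample validity on every leaf).** *For any data distribution, let $A$ be $\mathbb R^p$ or an active leaf of positive probability. Then*
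$$\mathbb P\big(Y\in\widehat C(X)\mid\mathcal F_{\rm tr},\,X\in A\big)=1-\alpha.$$

### 3.3 Rates of Conditional Coverage

The rates in this subsection place no condition on the distribution of $X$.

**Assumption 1 (Noise regularity).** There is an integer $M\ge1$ such that $\|q\|_{\mathcal A}\le M$ and, conditionally on each $X=x$:

- $\varepsilon$ has mean zero and an absolutely continuous density $\pi_x$;
- $\mathbb Ee^{|\varepsilon|/M}\le2$ and $\mathbb Ee^{|\psi|/M}\le2$, where $\psi=-\pi_x'(\varepsilon)/\pi_x(\varepsilon)$;
- the density of $|\varepsilon|$ is at least $1/M$ on $[q(x)-1/M,\,q(x)+1/M]$.

Examples include Gaussian, Laplace and logistic noise whose scale has finite variation norm and is bounded away from zero. The shape of the noise may also vary with $x$.

Fix the law of $(X,\varepsilon)$ and a function $f_0$. Consider the problems
$$
Y=f_\theta(X)+\varepsilon,\qquad f_\theta=f_0+\theta q.\tag{3}
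$$
They share the oracle half-width $q$. The method knows none of $f_0$, $q$ or $\theta$. Such a family arises in the location–scale model $Y=f_0(X)+\sigma(X)\xi$ as the location of $\xi$ varies: $q$ is a multiple of $\sigma$, and $\theta$ is a multiple of $\mathbb E\xi$. We write $\mathbb E_\theta$, $\mathcal E_\theta$ and $\mathcal R_\theta$ for quantities under (3).

**Proposition 2 (Approximation of the half-width).** *Under Assumption 1, for every $f_0$ and every $\lambda>0$,*
$$
\int_{\mathbb R}\mathbb E_\theta\operatorname{dist}_n^2(q,V)\,d\theta\le2M\lambda,
\qquad
\sup_\theta\mathbb E_\theta\operatorname{dist}_n^2(q,V)\le2M^3\lambda\sqrt n.
$$

The second bound holds because the noise itself moves the response along $q$ by about $n^{-1/2}$. It is informative when $\lambda\ll n^{-1/2}$. In fixed dimension, the penalty that is rate-optimal for the mean lies in this range.

**Theorem 2 (Conditional coverage from the leaves of the mean model).** *Let Assumption 1 hold, with $\|f_0\|_{\mathcal A}\le M$, $p\le n$ and $\lambda\ge1/n$. Put*
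$$
\omega=\begin{cases}0,&\lambda\ge L^2/\sqrt n,\\ p^DL^{2D+2}/(n\lambda)^2,&\text{otherwise.}\end{cases}
$$
*There is $C=C(\alpha,D,M)$ such that LeafSpan satisfies, for every $h\in(0,1]$,*
$$
\frac1h\int_0^h\mathcal R_\theta(\widehat C)\,d\theta\le C\Big\{L^2(\lambda+\omega)+\frac\lambda h\Big\}.\tag{4}
$$
*Moreover, for every $\theta\in[0,1]$,*
$$
\mathcal R_\theta(\widehat C)\le C\big\{L^2(\lambda+\omega)+\lambda\sqrt n\big\},
\qquad
\mathbb E_\theta\|\bar g-f_\theta\|^2\le CL^2(\lambda+\omega).\tag{5}
$$

Table 1 lists the resulting rates.

**Table 1.** Upper bounds on $\mathcal R$, and hence on $\mathcal E$, up to logarithmic factors.

| Penalty $\lambda$ | Dimension | Average over $\theta\in[0,1]$ | Every mean in the class |
|---|---|---|---|
| $n^{-2/3}$ | fixed | $n^{-2/3}$ | $n^{-1/6}$ |
| $n^{-5/6}$ | fixed | $n^{-1/3}$ | $n^{-1/3}$ |
| $L^2n^{-1/2}$ | any $p\le n$ | $n^{-1/2}$ | none |

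By Markov's inequality, each averaged bound holds, with one more factor $L$, for all $\theta\in[0,1]$ outside a set of measure $1/L$. This set may depend on $n$. This is the sense in which we call the mean *generic*.

The last column covers the scale-only model of Santos et al., which satisfies our assumptions with $D=1$ and $\theta=0$. In the last row, averaging cannot be dropped. For the zero mean, the ensemble is then empty with probability tending to one, and the interval does not depend on $x$.

### 3.4 Lower Bounds

**Theorem 3 (Optimality, and the cost of cells).** *Let $X$ be uniform on $[0,1]^p$, and let $M$ be sufficiently large in terms of $\alpha$.*

*(i) For every method that outputs intervals, there are a function $f_0$ with $\|f_0\|_{\mathcal A}\le M$ and Gaussian noise satisfying Assumption 1 such that*
$$\int_0^1\mathcal E_\theta(\widehat C)\,d\theta\ge c(\alpha)\,n^{-2/3}.$$

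*(ii) Let the noise be Gaussian with standard deviation $1+(x_1+\dots+x_p)/p$. Suppose that the half-width of $\widehat C$ is constant on each of at most $n$ disjoint data-dependent boxes, and on the complement of their union. Then, for every mean,*
$$\mathcal R(\widehat C)\ge c(\alpha,p)\,n^{-2/p}.$$

Part (i) shows that the averaged rate in the first row of Table 1 is minimax up to logarithms.

Part (ii) applies to LoBoost under any merging rule. Its raw regions are disjoint boxes, each containing a calibration point, and all other inputs receive one fallback cutoff. Its error is therefore polynomially larger than our averaged bound when $p\ge4$, and than our every-mean bound $n^{-1/3}$ when $p\ge7$. Tan et al. (2022) identified the same obstruction for single regression trees.

## 4 Ensembles Fitted by Any Algorithm

Theorem 1 uses exact optimization, which greedy boosting does not provide. A weaker transfer holds for every algorithm if we enlarge the span by a polylogarithmic factor.

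Let the covariates lie in $[0,1]^p$, and let $g$ be an $\mathcal F_{\rm tr}$-measurable linear combination of $k$ leaves. Consider the tensor Haar functions that are constant on the cells of the dyadic grid of mesh $2^{-L}$. Keep those having nonzero integral over at least one of the leaves. Let $\mathcal W$ be spanned by these functions, the leaves and the constants.

An interval has at most $2L+1$ nonzero Haar coefficients at this resolution, so
$$\dim\mathcal W\le1+k+k(2L+1)^D.$$
Apply Step 3 with this space and the score $|y-g(x)|$. Like LoBoost, this variant needs only the fitted model and the calibration sample.

**Theorem 4 (From mean accuracy to conditional coverage).** *Let Assumption 1 hold, let $X$ have a density between $1/M$ and $M$ on $[0,1]^p$, and let $f_0\in L^2$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R$, depending only on $f_0$ and $q$, with the following property. For $\theta\notin\mathcal N$ and $0<\gamma<6/5$, there is a constant $C$, independent of $n$ and of the training algorithm, such that*
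$$
\mathcal R_\theta(\widehat C)\le C\,\mathbb E_\theta\Big[\|g-f_\theta\|^\gamma+\frac{(k+1)L^{D+2}}n\Big].
$$

For almost every $\theta$, any $L^2$-consistent ensemble with $o(n/L^{D+2})$ leaves therefore yields asymptotic conditional coverage. Polynomial rates for the two terms give a polynomial coverage rate, with no further dependence of the exponent on $p$.

## 5 Discussion and Final Remarks

**Practical interpretation.** Poor adaptation of a cell-based interval does not show that the ensemble lacks the necessary information. Under our assumptions, the leaves of the penalized model contain it, and a linear refit recovers it. When scale-only features are a concern in low dimension, (5) favors a penalty smaller than the one tuned for the mean.

**Limitations and future work.** The nearly minimax result concerns the exact minimizer of (1), uses the training responses in the refit, and averages over $\theta$. We do not know whether the every-mean exponent $1/3$ is sharp, or whether the leaves of greedy boosting attain the rate in (4). Our losses measure probability and do not bound expected length, because the conformal interval can occasionally be infinite. We have not evaluated the method empirically.

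**Final remarks.** Theorem 1 limits how often a penalized fit can ignore any direction of small dictionary norm. For tree ensembles, this limit is strong enough that, for a generic mean in our class, growing a second ensemble cannot improve the exponent of the conditional coverage rate.

## Appendix A: Proofs of Theoretical Results

We prove the results in the order in which they were stated. Unless indicated otherwise, the positive constants $c,C$ depend only on $\alpha,D,M$. We write $P_E$ for orthogonal projection onto a subspace $E\subset\mathbb R^n$, and $|\cdot|_2$ for the Euclidean norm.

### A.1 The Identity and Its Direct Consequences

**Proof of Theorem 1.** Let
$$K=\{r\in\mathbb R^n:|\langle r,\phi_j\rangle_n|\le\lambda\text{ for all }j\}.$$
The optimality conditions say that the residual $r$ belongs to $K$, and that $\langle r,\phi_j\rangle_n=\lambda\operatorname{sign}\beta_j$ whenever $\beta_j\ne0$. For the response $y$, they imply
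$$
\langle y-r,\tilde r-r\rangle_n\le0\qquad\text{for all }\tilde r\in K.\tag{6}
$$
Thus $r=r(y)$ is the projection of $y$ onto $K$. It is unique and 1-Lipschitz in $y$. Write $r_\theta=r(y+\theta q)$.

*Step 1: the derivative.* Fix an active set and its signs, and let $E$ be its span. Let $\Theta$ be the set of $\theta$ at which some minimizer has this active set and these signs. For $\theta,\theta'\in\Theta$, the two residuals differ by a vector orthogonal to $E$, and the two fits differ by a vector in $E$. Hence
$$r_\theta-r_{\theta'}=(\theta-\theta')(I-P_E)q.$$
There are finitely many sets $\Theta$, and each has countably many isolated points. Discard those points and the null set where $r_\theta$ is not differentiable. At every remaining $\theta$, and for every choice of minimizer,
$$
\frac{d}{d\theta}r_\theta=(I-P_{V_\theta})q.\tag{7}
$$
This step holds for all $q\in\mathbb R^n$. It shows that the Lipschitz function $u(\theta)=\langle r_\theta,q\rangle_n$ has derivative $\operatorname{dist}_n^2(q,V_\theta)$ almost everywhere.

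*Step 2: the limits.* Linear programming duality gives
$$
\max_{\tilde r\in K}\langle\tilde r,q\rangle_n=\lambda\|q\|_\Phi.\tag{8}
$$
Let $\tilde r$ attain the maximum. Applying (6) to $y+\theta q$ with $\theta>0$ gives
$$
0\le\theta\big(\lambda\|q\|_\Phi-u(\theta)\big)\le\langle r_\theta-y,\tilde r-r_\theta\rangle_n\le\tfrac14\|\tilde r-y\|_n^2.
$$
So $u(\theta)\to\lambda\|q\|_\Phi$ as $\theta\to\infty$. Replacing $q$ by $-q$ gives the limit $-\lambda\|q\|_\Phi$ at $-\infty$. Integrating $u'$ proves the identity. ∎

**Proof of Proposition 1.** Program (2) is feasible, since $a_i\equiv\alpha$ satisfies its constraints. Its least-norm solution is unique and permutation equivariant. Insert the true test pair and take $w=\mathbf 1_A$. Exchangeability gives
$$\mathbb E\big[(a_{n+1}-\alpha)\mathbf 1_A(X_{n+1})\mid\mathcal F_{\rm tr}\big]=0.$$
Given all the observations, the probability over $U$ of miscoverage is $a_{n+1}$. ∎

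We will use three consequences of Assumption 1, all conditional on the covariates. First, $\int|\pi_x'|=\mathbb E|\psi|\le M$. Hence $\pi_x\le M$, and
$$Z=|\varepsilon|-q(X)$$
has density at most $2M$. Second, $\varepsilon$ and $\psi$ are centered and have variance at most $2M^2$. Third, integration by parts gives
$$
\mathbb E\,\partial_iF(y)=\mathbb E[\psi_iF(y)]\tag{9}
$$
for every Lipschitz function $F$ of the training responses. There are no boundary terms, because the product of $F$ with the density is integrable and has an integrable derivative.

**Proof of Proposition 2.** Let $\Phi$ be the leaf dictionary on the training sample. Grouping leaves by the subset they cut out shows that $\|q\|_\Phi\le\|q\|_{\mathcal A}\le M$. The first bound follows by applying Theorem 1 to each realization of $y=f_0+\varepsilon$.

For the second, condition on the covariates and put $F(y)=\langle r(y),q\rangle_n$. By (8), $|F|\le\lambda M$. By (7), Rademacher's theorem and Fubini's theorem, $\sum_iq_i\partial_iF=\operatorname{dist}_n^2(q,V)$ for almost every $y$. Therefore (9) gives
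$$
\mathbb E\operatorname{dist}_n^2(q,V)=\mathbb E\Big[F(y)\sum_iq_i\psi_i\Big]\le\lambda M\Big(2M^2\sum_iq_i^2\Big)^{1/2}\le2M^3\lambda\sqrt n.\qquad∎
$$

### A.2 Rates of Conditional Coverage

We first control the size of the ensemble, then the refit, and finally the calibration. Write $f=f_\theta$, so that $\|f\|_{\mathcal A}\le2M$. We may assume that $n$ exceeds a constant, because the losses are bounded and $\lambda\ge1/n$. Since $p\le n$, leaves cut out at most $n^{4D}$ subsets of any $2n$ points.

**Lemma 1 (Error and size of the ensemble).** *Under the conditions of Theorem 2,*
$$\mathbb E\|\widehat g-f\|_n^2+\mathbb Ek/n\le C(\lambda+\omega).$$

**Proof.** Condition on the covariates. We separate the noise along a low-dimensional subspace, as in Dalalyan et al. (2017).

*Step 1: a subspace close to every leaf.* Given a constant $C_0$, we construct $E\subset\mathbb R^n$ with
$$
\dim E\le C_0^2n\omega,\qquad\max_A|(I-P_E)\mathbf 1_A|_2\le\frac{n\lambda}{C_0L}.\tag{10}
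$$
If $\lambda\ge L^2/\sqrt n$, then $E=\{0\}$ works once $L\ge C_0$.

Otherwise, sort the sample along each feature and form dyadic blocks of ranks. Call an intersection of $D$ blocks *canonical*. Each observation lies in at most $(pL)^D$ canonical sets. Each one-sided split is a disjoint union of at most $L$ blocks, so each leaf is a disjoint union of at most $L^D$ canonical sets.

Let $E$ be spanned by the indicators of the canonical sets with more than $m=(n\lambda)^2/(C_0^2L^{D+2})$ observations. There are at most $n(pL)^D/m$ of them. Removing these sets from the decomposition of a leaf leaves at most $L^Dm$ observations. This proves (10).

*Step 2: the error.* For $\xi\in\{\varepsilon,\psi\}$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_iu_i\xi_i\Big|>Ct|u|_2\Big)\le2e^{-t}\qquad(t\ge1).$$
For large enough $C_0$, a union bound shows that, with probability at least $1-n^{-2}$,
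$$
\max_A|\langle\xi,(I-P_E)\mathbf 1_A\rangle_n|\le\lambda/2\quad\text{for both choices of }\xi.\tag{11}
$$
Put $e=\|\widehat g-f\|_n$ and $b=\sum_A|\beta_A|$. On (11),
$$\langle\xi,\widehat g-f\rangle_n\le\|P_E\xi\|_n^2+\frac{e^2}4+\frac\lambda2(b+2M).$$
Comparing the objective at $\widehat g$ and at $f$ gives
$$\frac{e^2}2+\lambda b\le\langle\varepsilon,\widehat g-f\rangle_n+2M\lambda.$$
Consequently, on (11),
$$
\frac{e^2}4+\frac{\lambda b}2\le\|P_E\varepsilon\|_n^2+3M\lambda,
\qquad
\langle\psi,\widehat g-f\rangle_n\le\|P_E\psi\|_n^2+\|P_E\varepsilon\|_n^2+4M\lambda.
$$
Here $\mathbb E\|P_E\xi\|_n^2\le2M^2\dim E/n\le C\omega$.

Since $0\in K$, we always have $\|\widehat g\|_n\le\|y\|_n$. Thus $e^2$ and $\langle\psi,\widehat g-f\rangle_n$ have bounded second moments. By Cauchy–Schwarz, the complement of (11) contributes at most $C/n\le C\lambda$ to their expectations. Both expectations are therefore at most $C(\lambda+\omega)$.

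*Step 3: the size.* Apply (7) in the coordinate directions. Almost everywhere, the divergence of $y\mapsto\widehat g$ equals $\operatorname{tr}P_V=k$. By (9), $\mathbb Ek/n=\mathbb E\langle\psi,\widehat g-f\rangle_n$, which was bounded in Step 2. ∎

When $E=\{0\}$ and $f=0$, event (11) puts $y$ in $K$. This proves the remark after Table 1 that the ensemble is then empty.

For the next lemma we need to count rounded vectors. Given an integer $B\ge1$ and $u\in\mathbb R^m$, clip each coordinate to $[-B,B]$ and round it down to a multiple of $1/n$. Call the result $[u]_B$. It is determined by $2nBm$ affine inequalities. Any $J$ affine inequalities on $\mathbb R^j$ have at most $\sum_{l\le j}\binom Jl\le(J+1)^j$ truth patterns. Hence
$$
[u]_B\text{ takes at most }(2nBm+1)^j\text{ values on an affine space of dimension }j.\tag{12}
$$

For a sample of size $m\in\{n,n+1\}$, define
$$H(u)=\sum_{i=1}^m\{\rho(Z_i-u_i)-\rho(Z_i)\}.$$

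**Lemma 2 (Uniform pinball bounds).** *Let Assumption 1 hold, and condition on the covariates. For each $j\ge1$, let $\mathcal U_j\subset\mathbb R^m$ be a fixed union of at most $n^{6Dj}$ affine spaces of dimension at most $j$. With probability at least $1-C/n$, for all $j$ and all $u\in\mathcal U_j$,*
$$
H(u)\ge c\sum_i\min(u_i^2,1)-CjL^2,\tag{13}
$$
$$
\sum_i(|u_i|-|Z_i|)_+\le C\sum_iu_i^2+CjL.\tag{14}
$$

**Proof.** Choose an integer $B\le CL$ such that $\max_i|Z_i|\le B$ with probability at least $1-1/n$. By (12), $\tilde u=[u]_B$ takes at most $n^{Cj}$ values on $\mathcal U_j$.

The derivative of $t\mapsto\mathbb E\rho(Z_i-t)$ is $\alpha-\mathbb P(Z_i>t)$, which vanishes at zero. The lower bound on the density therefore gives
$$\mathbb EH(\tilde u)\ge c\,\chi(\tilde u),\qquad\chi(\tilde u)=\sum_i\min(\tilde u_i^2,|\tilde u_i|).$$
The $i$th summand of $H(\tilde u)$ has absolute value at most $|\tilde u_i|$, and $|\tilde u|_2^2\le B\chi(\tilde u)$. By Hoeffding's inequality, with probability at least $1-e^{-t}$,
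$$H(\tilde u)\ge c\,\chi(\tilde u)-\sqrt{2tB\chi(\tilde u)}\ge\frac c2\chi(\tilde u)-\frac{tB}c.$$
Take $t=CjL$ and a union bound over $j$ and $\tilde u$. When $\max_i|Z_i|\le B$, clipping cannot increase $H$ and does not change $\sum_i\min(u_i^2,1)$. Rounding changes each quantity by at most a constant. This proves (13).

For (14), put $b_i=\min(|\tilde u_i|,1)$. Then
$$(|u_i|-|Z_i|)_+\le(b_i-|Z_i|)_++u_i^2+1/n.$$
The variable $(b_i-|Z_i|)_+$ lies in $[0,b_i]$ and has mean at most $2Mb_i^2$. By Hoeffding's inequality, its sum over $i$ is at most $C\sum_ib_i^2+t$ with probability at least $1-e^{-t}$. Use the same union bound and $\sum_ib_i^2\le\sum_iu_i^2+C$. ∎

**Lemma 3 (Refitting).** *Under the conditions of Theorem 2, put $T=\|\widehat g-f\|_n^2+(k+1)L^2/n$. Then*
$$
\mathbb E\|\bar g-f\|^2\le C\,\mathbb ET,\qquad
\mathbb E\|\bar q-q\|^2\le C\,\mathbb E\big[T+\operatorname{dist}_n^2(q,V)\big].
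$$

**Proof.** *Step 1: the training sample.* Put $v^\circ=P_Vq$, $w=\widehat v-v^\circ$ and
$$\delta_i=|Y_i-\widehat g_i|-v_i^\circ-Z_i.$$
Then $|\delta_i|\le|\widehat g_i-f_i|+|v_i^\circ-q_i|$. Optimality of $\widehat v$ gives
$$\sum_i\rho(Z_i+\delta_i-w_i)\le\sum_i\rho(Z_i+\delta_i).$$
Convexity gives $2\rho(Z_i-w_i/2)\le\rho(Z_i+\delta_i-w_i)+\rho(Z_i-\delta_i)$. Since $\rho(z)-|z|/2$ is linear, we obtain
$$
2H(w/2)\le\sum_i\{\rho(Z_i+\delta_i)+\rho(Z_i-\delta_i)-2\rho(Z_i)\}=\sum_i(|\delta_i|-|Z_i|)_+.
$$
Each term on the right is at most
$$(2|\widehat g_i-f_i|-|Z_i|)_++(2|v_i^\circ-q_i|-|Z_i|)_+.$$

In Lemma 2, let $\mathcal U_j$ consist of the spans of $j$ leaves, shifted by $0$, $-2f$ or $-2q$. With $j=k+1$, apply (13) to $w/2$, and (14) to $2(\widehat g-f)$ and $2(v^\circ-q)$. With probability at least $1-C/n$, this yields
$$\frac1n\sum_i\min(w_i^2,1)\le C\{T+\operatorname{dist}_n^2(q,V)\}.$$
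Because $|\bar q_i-q_i|\le\min(3M,\,|w_i|+|v_i^\circ-q_i|)$, the same bound holds for $\|\bar q-q\|_n^2$. Also, $\|\bar g-f\|_n\le\|\widehat g-f\|_n$.

*Step 2: the population.* Theorem 11.2 of Györfi et al. (2002) states that, for a class $\mathcal G$ of functions bounded in absolute value by $B$,
$$
\mathbb P\big(\exists u\in\mathcal G:\|u\|>2\|u\|_n+\eta\big)\le3\,\mathbb E\,\mathcal N_2\big(\sqrt2\eta/24\big)\,e^{-n\eta^2/(288B^2)}.
$$
Here $\mathcal N_2$ is the empirical $L^2$ covering number of $\mathcal G$ on $2n$ sample points.

Let $\mathcal G_j$ consist of the clipped combinations of $j$ leaves, minus either $f$ or $q$. It is bounded by $4M$. By (12), it has a $1/n$-cover of size $n^{Cj}$ on any $2n$ points. Take $\eta^2=CjL/n$ and sum over $j$. With probability at least $1-C/n$,
$$\|u\|^2\le8\|u\|_n^2+CjL/n\qquad\text{for all }j\text{ and }u\in\mathcal G_j.$$
Apply this to $\bar g-f$ and $\bar q-q$. Both are bounded, so the exceptional events contribute at most $C/n$ to the expectations. ∎

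**Lemma 4 (Calibration).** *Let Assumption 1 hold, with any mean $f$. Apply Step 3 to fixed functions $\bar g,\bar q$ and a fixed space $\mathcal W$ of dimension at most $j$, where $j\ge1$. Then*
$$\mathcal R(\widehat C)\le C\big\{\|\bar g-f\|^2+\|\bar q-q\|^2+jL^2/n\big\}.$$

**Proof.** Insert the true test pair, and let $a$ solve (2). Define the oracle's miscoverage indicators $a_i^\star=\mathbf 1\{Z_i>0\}$ and, for $b\in[0,1]^{n+1}$,
$$G(b)=\sum_i(a_i^\star-b_i)Z_i=\sum_i|a_i^\star-b_i|\,|Z_i|.$$

*Step 1: oracle scores.* Let $\tilde a$ solve (2) with $Z_i$ in place of $S_i$. Linear programming duality gives
$$\sum_i(\tilde a_i-\alpha)Z_i=\min_{w\in\mathcal W}\sum_i\rho(Z_i-w(X_i)).$$
Since $\sum_i(a_i^\star-\alpha)Z_i=\sum_i\rho(Z_i)$, we have $G(\tilde a)=-\min_{w\in\mathcal W}H(w)$. By (13), $G(\tilde a)\le CjL^2$ with probability at least $1-C/n$.

*Step 2: actual scores.* Put $\Delta_i=|\bar g-f|(X_i)+|\bar q-q|(X_i)$, so that $|S_i-Z_i|\le\Delta_i$. Optimality of $a$ gives
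$$
G(a)-G(\tilde a)\le\sum_i(a_i-\tilde a_i)(S_i-Z_i)\le\sum_i\big(|a_i-a_i^\star|+|\tilde a_i-a_i^\star|\big)\Delta_i.
$$
Substitute $\Delta_i\le|Z_i|/2+\Delta_i\mathbf 1\{|Z_i|\le2\Delta_i\}$ and rearrange:
$$G(a)\le3G(\tilde a)+4\sum_i\Delta_i\mathbf 1\{|Z_i|\le2\Delta_i\}.$$
Each summand has mean at most $8M\,\mathbb E\Delta_1^2$. The sum $\sum_i|a_i-a_i^\star|\min(|Z_i|,1)$ is at most $\min\{G(a),n+1\}$. Exchangeability therefore gives
$$
\mathbb E\big[|a_{n+1}-a_{n+1}^\star|\min(|Z_{n+1}|,1)\big]\le C\big\{\mathbb E\Delta_1^2+jL^2/n\big\}.\tag{15}
$$

*Step 3: disagreement.* Let $\mathcal D$ be the event $Y\in\widehat C(X)\triangle C^\star(X)$. Its probability over $U$ is $|a_{n+1}-a_{n+1}^\star|$, so the left side of (15) equals $\mathbb E[\mathbf 1_{\mathcal D}\min(|Z|,1)]$.

Condition on $(X,\mathcal F)$, and let $\zeta$ be the conditional probability of $\mathcal D$. The event $|Z|\le\zeta/(8M)$ has conditional probability at most $\zeta/2$. Hence
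$$\mathbb E[\mathbf 1_{\mathcal D}\min(|Z|,1)\mid X,\mathcal F]\ge\zeta^2/(16M).$$
Since $\mathcal R(\widehat C)=\mathbb E\zeta^2$, the lemma follows. ∎

**Proof of Theorem 2.** Apply Lemma 4 conditionally on $\mathcal F_{\rm tr}$, with $j=k+1$. Lemmas 3 and 1 then give, for every $\theta\in[0,1]$,
$$\mathcal R_\theta(\widehat C)\le C\big\{L^2(\lambda+\omega)+\mathbb E_\theta\operatorname{dist}_n^2(q,V)\big\}.$$
The two bounds of Proposition 2 yield (4) and the first part of (5). The second part follows directly from Lemmas 3 and 1. ∎

### A.3 Lower Bounds

**Proof of Theorem 3.** Let $F$ and $\varphi$ be the standard normal distribution function and density, and put $z=F^{-1}(1-\alpha/2)$.

*Part (i).* We use Assouad's method with four hypotheses per strip. Divide the first coordinate into $m=\lceil n^{1/3}\rceil$ equal strips. Put $\delta=\kappa/m$, where $\kappa>0$ is small and depends only on $\alpha$. On strip $l$, let $f_0=\delta\mu_l$ and let the noise have standard deviation $1+\delta\nu_l$, with $\mu_l,\nu_l\in\{0,1\}$. A strip has variation norm at most 2, so all these problems satisfy the assumptions.

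Fix $\theta\in[0,1]$. Consider an interval with endpoints $\theta z+a$ and $\theta z+b$, possibly infinite. At a point of strip $l$, its coverage is $\Gamma(\delta\mu_l,\delta\nu_l)$, where
$$\Gamma(s,t)=F\Big(\frac{b-s-\theta zt}{1+t}\Big)-F\Big(\frac{a-s-\theta zt}{1+t}\Big).$$
The second derivatives of $\Gamma$ on $[0,1]^2$ are bounded uniformly in $a,b,\theta$. At the origin,
$$\partial_s\Gamma=\varphi(a)-\varphi(b),\qquad\partial_t\Gamma=\theta z\,\partial_s\Gamma+a\varphi(a)-b\varphi(b).$$

Suppose that $\Gamma(0,0)\in[(1-\alpha)/2,\,1-\alpha/2]$. If the first derivative vanishes, then $a=-b$ with $0<b<\infty$, and the second does not vanish. By compactness in $(a,b,\theta)\in[-\infty,\infty]^2\times[0,1]$, the gradient is bounded away from zero. For small $\kappa$, one of the four hypotheses therefore has coverage error at least $c\delta$. If $\Gamma(0,0)$ lies outside the stated range, the same conclusion is immediate.

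Fix the hypotheses on all other strips. The four laws of the $2n$ observations have pairwise Kullback–Leibler divergence at most $Cn\delta^2/m\le C\kappa^2$. By Pinsker's inequality, we can choose $\kappa$ so that their pairwise total variation distances are at most $1/6$. They then share a common part of mass at least $1/2$.

Averaged over all hypotheses, strip $l$ thus contributes at least $c^2\delta^2/(8m)$ to $\mathcal E_\theta$. Sum over $l$ and integrate over $\theta$. Some choice of $(\mu_l,\nu_l)_{l\le m}$ attains at least the resulting average, which is of order $n^{-2/3}$.

*Part (ii).* Let $w(x)$ be the half-width of $\widehat C(x)$. If $\widehat C(x)$ and $C^\star(x)$ intersect, some pair of corresponding endpoints differs by at least $|w(x)-q(x)|$, and the open segment between them lies in the symmetric difference. If they are disjoint, the symmetric difference contains $C^\star(x)$. In both cases, its conditional probability is at least $c\min(|w(x)-q(x)|,1)$.

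Put $t=(4n)^{-1/p}/8$, and call $x$ *good* if $|w(x)-q(x)|\le zt/p$. The function $q$ has slope $z/p$ in every coordinate. We bound the volume of the good points in three parts.

- Boxes of volume less than $1/(4n)$ have total volume at most $1/4$.
- Every other box has a side of length at least $8t$. At most a quarter of that box is good.
- On the complement of the boxes, $w$ is constant. The good points there have volume at most $2t\le1/4$.

At least a quarter of the cube is therefore not good, which gives $\mathcal R(\widehat C)\ge c(\alpha,p)t^2$. ∎

### A.4 Ensembles Fitted by Any Algorithm

**Proof of Theorem 4.** In this proof, constants may also depend on $p$, $f_0$, $q$, $\theta$ and $\gamma$. The norms of $L^2(P_X)$ and $L^2([0,1]^p)$ are equivalent. Write $u_R$ for the coefficients of $u$ in the orthonormal tensor Haar basis.

*Step 1: decay of the coefficients of $q$.* Fix a Haar level in each coordinate, treating the constant function as a separate level. This gives $2^l$ basis functions, for some $l$, with disjoint supports of volume $2^{-l}$. A box has at most $2^p$ nonzero coefficients among them, each of size at most $2^{-l/2}$. Hence $\sum|q_R|\le C2^{-l/2}$ over this group.

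For $\tau\in(2/3,1)$, Hölder's inequality bounds $\sum|q_R|^\tau$ over the group by $C2^{l(1-3\tau/2)}$. The number of groups with a given $l$ grows polynomially in $l$. Therefore $\sum_R|q_R|^\tau<\infty$.

*Step 2: the exceptional set.* When $q_R\ne0$, the corresponding coefficient of $f_\theta$ is $q_R(\theta-t_R)$, where $t_R=-(f_0)_R/q_R$. Define the finite measure
$$\mu_\tau=\sum_{R:q_R\ne0}|q_R|^\tau\delta_{t_R}.$$
By the Hardy–Littlewood maximal inequality,
$$K_\tau(\theta)=\sup_{h>0}h^{-1}\mu_\tau([\theta-h,\theta+h])$$
is finite for almost every $\theta$. Let $\mathcal N$ be the union of the exceptional sets over rational $\tau\in(2/3,1)$. Fix $\theta\notin\mathcal N$, and choose such a $\tau$ with $2/(1+\tau)\ge\gamma$.

*Step 3: approximation.* Let $e$ be the Lebesgue $L^2$ distance between $g$ and $f_\theta$. Parseval's identity gives
$$\sum_{R:\,g_R=0,\ q_R\ne0}q_R^2(\theta-t_R)^2\le e^2.$$
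Split the indices according to whether $|\theta-t_R|>h$. For the remaining indices, use $\sum q_R^2\le(\sum|q_R|^\tau)^{2/\tau}$. This yields
$$\sum_{R:\,g_R=0}q_R^2\le\frac{e^2}{h^2}+\big(K_\tau(\theta)h\big)^{2/\tau}.$$
With $h=e^{\tau/(1+\tau)}$, the bound is $Ce^{2/(1+\tau)}$. If $e=0$, let $h\downarrow0$ instead.

Every Haar function on the grid of mesh $2^{-L}$ with $g_R\ne0$ belongs to $\mathcal W$. A leaf indicator differs from its cell averages on a set of volume at most $D2^{-L}$. Thus the coefficients of $q$ beyond this grid have sum of squares at most $M^2D/n$. It follows that some $\mathcal F_{\rm tr}$-measurable $\bar q\in\mathcal W$ satisfies
$$\|\bar q-q\|^2\le C\big(e^{2/(1+\tau)}+1/n\big).$$

*Step 4: calibration.* Subtracting $\bar q\in\mathcal W$ from the scores changes the objective in (2) by the constant $-\alpha\sum_i\bar q(X_i)$. It therefore leaves $\widehat C$ unchanged. We may apply Lemma 4, conditionally on $\mathcal F_{\rm tr}$, with $\bar g=g$ and this $\bar q$. When $e\le1$, it bounds the conditional loss by
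$$C\big\{e^\gamma+(k+1)L^{D+2}/n\big\}.$$
When $e>1$, the same bound holds because the loss is at most one. Taking expectations completes the proof. ∎
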